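# Delay Tolerance of the Stochastic Alternating Direction Method of Multipliers for Byzantine-Robust Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how late the messages of regular workers may be in Byzantine-robust learning with a total variation (TV) norm penalty. Robust stochastic aggregation (RSA) and the stochastic alternating direction method of multipliers (ADMM) of Lin, Li and Ling both solve the penalized problem, and their known guarantees have the same order. We show that delays separate them. With stepsize $\alpha_k$, ADMM parameter $\beta$ and adversarial delays of at most $\tau$ rounds, the root mean square error of the stochastic ADMM is at most a delay-free Byzantine term plus $O\big(\sqrt{\alpha_k(1/\beta+\beta\tau^2)}\big)$. No condition links $\beta$ to $\tau$, and the delay term is sharp. Thus, for fixed $\beta$ and $\alpha_k=\Theta(1/k)$, delays of $o(\sqrt k)$ rounds are tolerated and delays of order $\sqrt k$ are not. In contrast, a delay of one round can prevent RSA from converging. The tolerance comes from the projection in the dual update: without it, a delay of two rounds can make the stochastic ADMM diverge.

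## 1. Introduction

In federated learning, a master trains a model with workers that keep their data private. Some workers may be Byzantine and send arbitrary messages. One defense, suited to heterogeneous data, ties each local model to the master's through a TV norm penalty. RSA [1] minimizes the penalized cost by stochastic subgradient steps. Lin, Li and Ling [2] use a stochastic ADMM, whose workers upload dual variables projected onto a box. Their case studies favor the ADMM, but its proved rate and asymptotic error have the same order as those of RSA.

Both analyses assume that every regular message arrives in the round in which it is sent. This matters because the penalty exerts equal and opposite forces on a worker and on the master. When a message is late, the two forces no longer cancel, and an adversary may bias the model without forging anything. We ask: *how much delay does the Byzantine-robust stochastic ADMM tolerate, and does it tolerate more than RSA?*

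**Related works.** For stochastic gradient descent on smooth costs, bounded delays are asymptotically negligible [3, 4], and a diminishing stepsize chosen in advance suffices [5]. We show that this principle fails both for RSA and for the stochastic ADMM [6] in the form of [2] with the projection removed.

The asynchronous ADMM analyses in [7, 8] let the workers solve their subproblems exactly. The analysis in [8] uses a proximal weight that grows with the delay bound, and ARock [9] uses a relaxation step that shrinks with it. Random packet losses are treated in [10]. These works have no Byzantine workers. Asynchronous Byzantine-robust methods filter, validate, buffer or reweight gradient-type messages [11–14]. To our knowledge, no earlier result covers the stochastic ADMM with a fixed dual step under adversarial, growing delays, or determines its delay threshold.

Our delay model is the partially asynchronous model of [15], with every node computing in every round. Our upper bound starts from the primal-dual energy inequality of [2]. Our negative results for the ADMM use the classical observation that a delayed restoring force acts as negative damping [16].

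**Our contributions.**

(i) We bound the error of the stochastic ADMM under simultaneous Byzantine attacks and adversarial delays. Every bounded delay preserves the $O(1/k)$ rate, without retuning. The Byzantine term is optimal when the penalty is large enough.

(ii) We prove a matching lower bound on the delay term. It places the delay threshold at order $\alpha_k^{-1/2}$.

(iii) We show that constant delays defeat both RSA and the unprojected stochastic ADMM.

## 2. Problem Formulation

There are a master, a set $\mathcal R=\{1,\dots,r\}$ of regular workers, and a set $\mathcal B$ of $q$ Byzantine workers. Write $f_i(\tilde x)=\mathbb E[F(\tilde x,\xi_i)]$ for $i\in\mathcal R$, and let $f_0$ be the master's regularizer. The goal is to find

$$\tilde x^*=\arg\min_{\tilde x\in\mathbb R^d}\ \sum_{i\in\mathcal R}f_i(\tilde x)+f_0(\tilde x).\tag{1}$$

With local copies $x=[x_0;\dots;x_r]$ and $\lambda>0$, the penalized problem is

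$$\min_x\ \sum_{i\in\mathcal R}\big(f_i(x_i)+\lambda\|x_i-x_0\|_1\big)+f_0(x_0).\tag{2}$$

Put $\eta_i^*=-f_i'(\tilde x^*)$, so that $f_0'(\tilde x^*)=\sum_i\eta_i^*$, and put $\lambda_0=\max_i\|\eta_i^*\|_\infty$. For $\lambda\ge\lambda_0$, the solution of (2) is $x^*=[\tilde x^*;\dots;\tilde x^*]$ [1].

**Delayed messages.** In round $k$, the master uses the message that worker $i$ sent in round $k-u_i^k$. Worker $i$ uses the broadcast of round $k-v_i^k$. An adversary chooses the integer delays $u_i^k,v_i^k\ge0$ and the Byzantine messages. It knows everything except the samples of later rounds. Variables with a negative time index equal their initial values.

If each node reuses the last message it received, losing at most $\tau$ consecutive messages on a link gives delays of at most $\tau$. So does communicating once every $\tau+1$ rounds. Other protocols, such as exchanging running sums [17], can repair losses, but we study the algorithms with their original messages.

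With delays, and with the convention $\mathrm{sgn}(0)=1$, RSA reads

$$\begin{aligned}
x_i^{k+1}&=x_i^k-\alpha_k\Big(F'(x_i^k,\xi_i^k)+\lambda\,\mathrm{sgn}\big(x_i^k-x_0^{k-v_i^k}\big)\Big),\\
x_0^{k+1}&=x_0^k-\alpha_k\Big(f_0'(x_0^k)-\lambda\sum_{i\in\mathcal R}\mathrm{sgn}\big(x_i^{k-u_i^k}-x_0^k\big)\Big).
\end{aligned}\tag{3}$$

We omit its Byzantine terms, since our results on RSA need no Byzantine worker.

## 3. Algorithm Development

**Stochastic ADMM with delays.** Let $\hat\eta_i^k=\eta_i^{k-u_i^k}$ be the master's copy of worker $i$'s dual variable. Let $\mathrm{proj}_\lambda$ be the projection onto $[-\lambda,\lambda]^d$. Running the algorithm of [2] on the available messages gives

$$x_i^{k+1}=x_i^k-\alpha_k\big(F'(x_i^k,\xi_i^k)+2\eta_i^k-\eta_i^{k-1}\big),\tag{4}$$

$$x_0^{k+1}=x_0^k-\tilde\alpha_k\Big(f_0'(x_0^k)-\sum_{i\in\mathcal R}(2\hat\eta_i^k-\hat\eta_i^{k-1})-\sum_{j\in\mathcal B}(2\eta_j^k-\eta_j^{k-1})\Big),\tag{5}$$

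$$\eta_i^k=\mathrm{proj}_\lambda\Big(\eta_i^{k-1}+\frac\beta2\big(x_i^k-x_0^{k-v_i^k}\big)\Big),\qquad k\ge1.\tag{6}$$

The initial dual variables and the Byzantine messages $\eta_j^k$ are arbitrary points of $[-\lambda,\lambda]^d$.

**Effect of the delays.** The following informal picture guides the proofs. Updates (4)–(6) form an oscillator with frequency of order $\sqrt{\alpha_k\beta}$. Its damping and the excitation caused by a delay are both proportional to $\alpha_k$, so a smaller stepsize does not stabilize it.

The projection, however, caps the amplitude of the dual oscillation. Hence the messages change by only about $\sqrt{\alpha_k\beta}$ per round, and a message that is $\tau$ rounds old is wrong by about $\tau\sqrt{\alpha_k\beta}$. In RSA, a force that is one round old can be wrong by $2\lambda$.

## 4. Convergence Analysis

The first three assumptions are those of [2], with common constants.

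**Assumption 1 (Strong convexity).** The functions $f_0,\dots,f_r$ are $\mu$-strongly convex.

**Assumption 2 (Lipschitz continuous gradients).** Their gradients are $L$-Lipschitz.

**Assumption 3 (Bounded variance).** Samples are drawn independently across workers and rounds. The noise $F'(\tilde x,\xi_i)-f_i'(\tilde x)$ has mean zero and second moment at most $\sigma^2$.

**Assumption 4 (Stepsizes).** The sequence $\alpha_k\in(0,1/L)$ is nonincreasing and tends to zero. For some $c\in(0,\mu)$ and all large $k$, we have $1/\alpha_{k+1}-1/\alpha_k\le c$. The master's stepsize satisfies $0<\tilde\alpha_k=\alpha_k+O(\alpha_k^2)$.

Assumption 4 covers the $O(1/k)$ stepsizes of [2, Theorem 1]. It also covers the $O(1/\sqrt k)$ stepsizes used there, once capped below $1/L$.

### 4.1. Main Results

Define the Byzantine term

$$B=\frac{\lambda q\sqrt d}{\mu\sqrt{r+1}}\quad\text{if }(r+1)(\lambda-\lambda_0)\ge\lambda q,\qquad\qquad B=\frac{\lambda q\sqrt d}{\mu}\quad\text{otherwise.}$$

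**Theorem 1 (Convergence under attacks and delays).** *Suppose Assumptions 1–4 hold and $\lambda\ge\lambda_0$. Let $\beta>0$, and let all delays up to round $K$ be at most an integer $\tau\ge1$. Then (4)–(6) satisfy*

$$\big(\mathbb E\|x^K-x^*\|^2\big)^{1/2}\le B+C\sqrt{\alpha_K\Big(\frac1\beta+\beta\tau^2\Big)}.\tag{7}$$

*The constant $C$ depends only on the problem, $\lambda$, $q$, the initialization and the stepsize sequences. It does not depend on $K$, $\beta$, $\tau$ or the adversary's strategy.*

*Proof.* See Appendix B. ∎

For fixed $\beta$ and $\tau$, this retains the $O(1/k)$ rate of [2]. If $\tau$ is known, choosing $\beta=1/\tau$ reduces the last term to $O(\sqrt{\alpha_K\tau})$.

With common constants, the squared Byzantine term in [2] is at least $9d\lambda^2q^2/\mu^2$, so (7) improves it even without delays. The first value of $B$ cannot be lowered. To see this, take all costs equal to $\mu\|\tilde x\|^2/2$, with no noise or delay, and let every Byzantine worker send $\lambda\mathbf 1$. Adding (4) and (5) gives $\sum_{i=0}^rx_i^k\to(\lambda q/\mu)\mathbf 1$. Hence $\liminf_k\|x^k-x^*\|\ge\lambda q\sqrt d/(\mu\sqrt{r+1})$.

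The delay term is attained on the instance

$$d=1,\qquad q=0,\qquad f_0(\tilde x)=F(\tilde x,\xi)=\tilde x^2/2,\tag{8}$$

for which $\mu=L=1$, $x^*=0$ and $\lambda_0=0$.

**Theorem 2 (Matching lower bound).** *There are absolute constants $C_0,c_0>0$ with the following property. Consider (8) with any $r\ge1$ and $\lambda,\beta>0$, under Assumption 4. Suppose that, for large $k$, the real sequence $\tau_k$ is nondecreasing, $\alpha_k\tau_k^2$ is nonincreasing, and $\tau_k\ge C_0(1+1/\beta)$. Then there are an initialization and a schedule with $u_i^k\le\tau_k$ and $v_i^k=0$ such that*

$$\|x^k-x^*\|^2\ge c_0\lambda^2\min\{1,\ \alpha_k\beta\tau_k^2\}\qquad\text{for all large }k.$$

*Proof.* See Appendix C. ∎

In this attack, the master receives the largest of the messages whose age lies in a prescribed window. Lateness sustains the oscillation, and taking the largest message turns the oscillation into a bias.

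**Corollary 1 (Delay threshold).** *Fix $\beta>0$, let $q=0$, and let $\tau_k\ge1$ be a nondecreasing bound on the delays in round $k$.*

*(a) If $\alpha_k\tau_k^2\to0$, then under the assumptions of Theorem 1, every schedule gives $\mathbb E\|x^k-x^*\|^2=O(\alpha_k\tau_k^2)\to0$.*

*(b) If $\liminf_k\alpha_k\tau_k^2>0$, then on (8) under Assumption 4, some initialization and schedule give $\liminf_k\|x^k-x^*\|>0$.*

*Proof.* For (a), apply Theorem 1 with $\tau=\lfloor\tau_K\rfloor$. For (b), apply Theorem 2 to the bound $\epsilon/\sqrt{\alpha_k}$, which is at most $\tau_k$ for a small $\epsilon>0$. ∎

The threshold is therefore $\sqrt k$ for stepsizes of order $1/k$, and $k^{1/4}$ for stepsizes of order $1/\sqrt k$.

When $\lambda>\lambda_0$, the projection is inactive at the solution. Theorem 1 nevertheless depends on it.

**Proposition 1 (Divergence without projection).** *In (8), replace $F$ by $\tilde x^2/2+\xi\tilde x$, where $\xi$ has mean zero and variance $\sigma^2>0$. Suppose Assumption 4 holds, and delete the projection from (6). Let $u_i^k=\tau$ and $v_i^k=0$ for all $i,k$. If $\beta(r\tau-r-1)\ge4$, then every initialization gives $\limsup_k\mathbb E\|x^k-x^*\|^2=\infty$.*

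*Proof.* See Appendix D. ∎

For example, $r=9$, $\beta=1/2$ and $\tau=2$ give divergence. With any finite $\lambda$, the same system has mean square error $O(\alpha_k)$ by Theorem 1.

### 4.2. Comparison with RSA

Besides (3), we consider the one-bit implementation of RSA. In it, worker $i$ uploads the sign vector it has used, and the master uses the sign vector it holds.

**Theorem 3 (RSA fails under a delay of one round).** *Suppose Assumptions 1–4 hold, $q=0$ and $\lambda>\lambda_0$. Let broadcasts be on time. Of each worker's last two messages, let the master use the one with the larger first coordinate. Then every initialization gives $\limsup_k\mathbb E\|x^k-x^*\|^2>0$ in both of the following cases.*

*(a) The workers upload signs.*

*(b) The workers upload their variables as in (3), and the first coordinate $\zeta$ of each worker's noise satisfies $\inf_{\tilde x}\mathbb P(\zeta\ge R)>0$ and $\inf_{\tilde x}\mathbb P(\zeta\le-R)>0$ for every $R$.*

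*Proof.* See Appendix E. ∎

Case (b) includes additive Gaussian noise. The next example shows that the damage to (3) can be large even with no noise and a fixed schedule.

**Example 1.** Let $d=1$, $q=0$, $F(\tilde x,\xi)=\tilde x^2/2$ and $f_0(\tilde x)=(\tilde x-\lambda)^2/2$. Then $\tilde x^*=\lambda_0=\lambda/(r+1)$. Take $\alpha_k=1/(ck+2)$ with $0<c<1$. Start from $x_i^0=\lambda$ and $x_0^0\in(\lambda,\lambda+r\lambda/2]$, and let the broadcasts of all odd rounds be lost.

While the workers stay at $\lambda$, the offset $z^k=x_0^k-\lambda$ obeys

$$z^{k+1}=(1-\alpha_k)z^k-\alpha_kr\lambda\,\mathrm{sgn}(z^k).$$

Since $(1-\alpha_{k+1})\alpha_k<\alpha_{k+1}$, induction gives $(-1)^kz^k>0$ and $|z^{k+1}|\le\alpha_kr\lambda$. The workers therefore see only broadcasts above $\lambda$, and by (3) they never move.

All nodes converge to $\lambda$. The error $r\lambda/(r+1)$ is the shift that the full force of $r$ Byzantine workers would cause. Under the same losses, the stochastic ADMM has mean square error $O(1/k)$.

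## 5. Conclusions

We determined the delay threshold of the Byzantine-robust stochastic ADMM with fixed $\beta$. It tolerates adversarial delays of $o(\alpha_k^{-1/2})$ rounds and can fail at order $\alpha_k^{-1/2}$, whereas RSA can fail at one round. The results concern strongly convex costs and delayed communication, and do not cover workers that skip computations. We do not claim that the factor $1/\beta$ in (7) is necessary when $\beta$ is small.

## Appendix A. Supporting Lemmas

Write $\gamma=\beta/2$, $X^k=x^k-x^*$ and $b^k=\sum_{j\in\mathcal B}\eta_j^k$. For $i\in\mathcal R$, put

$$e_i^k=x_i^k-x_0^k,\quad \hat e_i^k=x_i^k-x_0^{k-v_i^k},\quad \delta_i^k=\eta_i^k-\eta_i^{k-1},\quad D_i^k=\hat\eta_i^k-\eta_i^k.$$

In Appendices A and B, dropping $i$ stacks these vectors over $\mathcal R$, and $C$ denotes constants of the kind allowed in Theorem 1.

Let $n^k=\gamma\hat e^k-\delta^k$ be the part removed by the projection. An entry of $n^k$ is positive only where $\eta^k$ equals $\lambda$, and negative only where it equals $-\lambda$. Therefore

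$$\langle n^k,\delta^k\rangle\ge0,\qquad\langle n^k,\eta^k-\eta^*\rangle\ge(\lambda-\lambda_0)\|n^k\|_1.\tag{A.1}$$

**Lemma 1.** *For (4)–(6) and both implementations of RSA, under any delays,*
$$\mathbb E\|X^k\|^2\le C,\qquad\mathbb E\|x^{k+1}-x^k\|^2\le C\alpha_k^2.$$

*Proof.* Each node takes a gradient or stochastic gradient step on its own cost, with an added force bounded by a constant. Hence, for large $k$,

$$\mathbb E\|X^{k+1}\|^2\le(1-2\mu\alpha_k+C\alpha_k^2)\mathbb E\|X^k\|^2+C\alpha_k\mathbb E\|X^k\|+C\alpha_k^2\le(1-\mu\alpha_k)\mathbb E\|X^k\|^2+C\alpha_k.$$

This gives the first bound. The second follows from it and Assumptions 2 and 3. ∎

Set $\kappa=1/\gamma+\gamma\tau^2\ge2\tau$ and $\bar c=\sup_k(1/\alpha_{k+1}-1/\alpha_k)$. Fix $k_0\ge1$ such that $\mu\alpha_k\le1/2$ and $1/\alpha_{k+1}-1/\alpha_k\le c$ for $k\ge k_0$. Let $k_1$ be the first $k\ge k_0$ with $\alpha_k\kappa\le1/(1+\bar c)$.

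The ratios $\alpha_k/\alpha_{k+1}$ are bounded and $\kappa\ge2$, so minimality gives

$$\alpha_{k_1}\kappa\ge1/C.\tag{A.2}$$

Let $K>k_1$. If $k_1\le k\le K$ and $l\ge k-\tau$, then $1/\alpha_l\ge1/\alpha_k-\bar c\tau\ge1/(2\alpha_k)$. Lemma 1 then yields

$$\mathbb E\|\hat e^k-e^k\|^2\le C\alpha_k^2\tau^2.\tag{A.3}$$

Define weights and weighted sums by

$$w_k=\alpha_k\prod_{l=k+1}^{K-1}(1-\mu\alpha_l),\qquad W[a_k]=\sum_{k=k_1}^{K-1}w_k\,\mathbb Ea_k.$$

**Lemma 2.** *For indices in $[k_1,K-1]$, the following hold.*

*(i) $w_k\le C\alpha_K$, and $w_k\le Cw_l$ whenever $l\le k\le l+\tau$.*

*(ii) $W[1]\le1/\mu$ and $W[\alpha_k]\le C\alpha_K$.*

*(iii) $|W[a_{k+1}-a_k]|\le C\alpha_K\sup_k|\mathbb Ea_k|$.*

*Proof.* Since $w_k/w_{k+1}=\alpha_k(1/\alpha_{k+1}-\mu)$, we have

$$1-\mu\alpha_k\le w_k/w_{k+1}\le1-(\mu-c)\alpha_k.$$

Thus $w_k$ increases to $w_{K-1}=\alpha_{K-1}\le C\alpha_K$. The left inequality and $\alpha_k\tau\le1/2$ give the rest of (i).

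The sum $\sum_k\mu w_k$ telescopes to at most $1$. The right inequality gives $(\mu-c)\alpha_kw_k\le w_{k+1}-w_k$, and summing this completes (ii). Summation by parts with increasing weights gives (iii). ∎

The next lemma is the key estimate. It shows that regular messages move slowly on average, whatever the adversary does.

**Lemma 3 (Slow messages).** *We have $W[\|\delta^k\|^2]\le C\gamma\alpha_K$ and $W[\|D^k\|^2]\le C\kappa\alpha_K$.*

*Proof.* By (A.1), $\|\delta^k\|^2\le\gamma\langle\delta^k,\hat e^k\rangle$. Young's inequality gives

$$\|\delta^k\|^2\le2\gamma\langle\delta^k,e^k\rangle+\gamma^2\|\hat e^k-e^k\|^2.$$

With $a_k=\langle\eta^{k-1},e^k\rangle$, we have

$$\langle\delta^k,e^k\rangle=a_{k+1}-a_k-\langle\eta^k,e^{k+1}-e^k\rangle.$$

Because $\eta^k$ lies in the box, Lemma 1 gives $|\mathbb Ea_k|\le C$ and bounds the expectation of the last term by $C\alpha_k$. By (A.3) and $\gamma\alpha_k\tau^2\le1$, we also have $\gamma^2\mathbb E\|\hat e^k-e^k\|^2\le C\gamma\alpha_k$. Lemma 2(ii) and (iii) now give the first bound.

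For $k\ge k_1+\tau$, every choice of delays satisfies

$$\|D^k\|^2\le\tau\sum_{l=k-\tau+1}^k\|\delta^l\|^2.$$

For the first $\tau$ indices we use $\|D^k\|^2\le C$. By Lemma 2(i),

$$W[\|D^k\|^2]\le C\tau^2W[\|\delta^k\|^2]+C\tau\alpha_K\le C\kappa\alpha_K.\qquad∎$$

## Appendix B. Proof of Theorem 1

If $K\le k_1$, then (7) follows from Lemma 1 and (A.2). Let $K>k_1$.

**Step 1.** Collect the penalty forces in $\phi^k=[-\sum_i\hat\eta_i^k-b^k;\ \eta_1^k;\dots;\eta_r^k]$, which is bounded. Write $f(x)=\sum_{i=0}^rf_i(x_i)$. The optimality conditions give

$$\langle f'(x^*)+\phi^k,X^k\rangle=\langle\eta^k-\eta^*,e^k\rangle-\Big\langle b^k+\sum_iD_i^k,\ X_0^k\Big\rangle=:G_k.$$

The updates use $2\phi^k-\phi^{k-1}$. With $a_k=\langle\phi^{k-1},X^k\rangle$, the extra part satisfies

$$\langle\phi^k-\phi^{k-1},X^k\rangle=a_{k+1}-a_k-\langle\phi^k,x^{k+1}-x^k\rangle.$$

Expand $\|X^{k+1}\|^2$. The noise of round $k$ has mean zero given $X^k$, and replacing $\tilde\alpha_k$ by $\alpha_k$ costs $C\alpha_k^2$. Strong convexity and Lemma 1 give

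$$\mathbb E\|X^{k+1}\|^2\le(1-2\mu\alpha_k)\mathbb E\|X^k\|^2-2\alpha_k\mathbb E[G_k+a_{k+1}-a_k]+C\alpha_k^2.$$

Unroll this from $k_1$ with the factors $1-\mu\alpha_k$. The initial term is at most $Cw_{k_1}/\alpha_{k_1}\le C\kappa\alpha_K$, by (A.2). Lemma 2 gives

$$\mathbb E\|X^K\|^2\le C\kappa\alpha_K+W\big[-\mu\|X^k\|^2-2G_k\big].\tag{B.1}$$

**Step 2.** From $\gamma\hat e^k=\delta^k+n^k$ and (A.1),

$$\langle\eta^k-\eta^*,\hat e^k\rangle\ge\frac{\|\eta^k-\eta^*\|^2-\|\eta^{k-1}-\eta^*\|^2}{2\gamma}+\frac{\lambda-\lambda_0}\gamma\|n^k\|_1.$$

By (A.3), replacing $\hat e^k$ with $e^k$ costs at most $C\alpha_k\tau$ in expectation. Lemma 2 therefore gives

$$W[\langle\eta^k-\eta^*,e^k\rangle]\ge\frac{\lambda-\lambda_0}\gamma W[\|n^k\|_1]-C\kappa\alpha_K.\tag{B.2}$$

**Step 3.** We claim that

$$\langle b^k,X_0^k\rangle\le\mu B\|X^k\|+\frac{\lambda-\lambda_0}\gamma\|n^k\|_1+\frac{\mu B}\gamma\|\delta^k\|+C\|\hat e^k-e^k\|.\tag{B.3}$$

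For the second value of $B$, this follows from $\|b^k\|\le\lambda q\sqrt d$. For the first value, use $(r+1)X_0^k=\sum_{i=0}^rX_i^k-\sum_{i=1}^re_i^k$ to obtain

$$\langle b^k,X_0^k\rangle\le\mu B\|X^k\|+\frac{\lambda q}{r+1}\|e^k\|_1.$$

Insert $e^k=(n^k+\delta^k)/\gamma+(e^k-\hat e^k)$. Then (B.3) follows from $\lambda q/(r+1)\le\lambda-\lambda_0$ and $\|\delta^k\|_1\le\sqrt{rd}\,\|\delta^k\|$.

**Step 4.** Substitute (B.2) and (B.3) into (B.1). The terms with $n^k$ cancel. Maximizing the resulting quadratic in $\|X^k\|$ gives

$$\mathbb E\|X^K\|^2\le C\kappa\alpha_K+\frac1\mu W\big[(\mu B+\sqrt r\,\|D^k\|)^2\big]+\frac{2\mu B}\gamma W[\|\delta^k\|].$$

By Lemma 3, $W[1]\le1/\mu$ and the Cauchy–Schwarz inequality, the right side is at most $B^2+CB\sqrt{\kappa\alpha_K}+C\kappa\alpha_K$. Since $\kappa\le2(1/\beta+\beta\tau^2)$, this proves (7). ∎

## Appendix C. Proof of Theorem 2

By scaling, take $\lambda=1$. Start from $x_0^0=0$, $\eta_i^0=0$ and $x_i^0=y^0$, and give all workers the same delay. They remain identical, so we drop the index $i$ and call their common variable $y^k$. Put

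$$\theta=\frac r{r+1},\quad\omega_k^2=(r+1)\gamma\alpha_k,\quad h^k=\eta^k+\delta^k+\theta(2D^k-D^{k-1}),\quad S^k=x_0^k+ry^k.$$

The updates give

$$\gamma e^{k+1}=(1-\alpha_k)\gamma e^k-\omega_k^2h^k-\gamma\rho^k,\tag{C.1}$$

$$S^{k+1}=(1-\alpha_k)S^k+r\alpha_k(2D^k-D^{k-1})+\rho^k,\tag{C.2}$$

where $\rho^k=(\alpha_k-\tilde\alpha_k)\big(x_0^k-r(2\hat\eta^k-\hat\eta^{k-1})\big)$.

By (5), $x_0^k$ is bounded independently of $y^0$ and the delays. Hence $\rho^k=o(\alpha_k^{3/2})$, uniformly in both. Also $|h^k|\le3$, since $h^k$ is a convex combination of $2\eta^k-\eta^{k-1}$ and $2\hat\eta^k-\hat\eta^{k-1}$.

In terms of $P^k=\gamma e^k/\omega_k$, we obtain

$$P^{k+1}=a_kP^k-\omega_kh^k+o(\alpha_k),\qquad\eta^{k+1}=\mathrm{proj}_1(\eta^k+\omega_{k+1}P^{k+1}).\tag{C.3}$$

Here $a_k=(1-\alpha_k)\omega_k/\omega_{k+1}$ lies in $[1-\alpha_k,1]$ for large $k$, because $c<1$.

Let $\epsilon$ be a small absolute constant, and set

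$$C_0=1/\epsilon,\qquad t_k=\min\{\tau_k,\epsilon/\omega_k\},\qquad z_k=t_k\omega_k\le\epsilon.$$

For large $k$, the sequence $t_k$ is nondecreasing, $z_k$ is nonincreasing, and $t_k\ge C_0(1+1/\beta)$. In particular,

$$\alpha_k+\omega_k^2\le\epsilon z_k\omega_k.\tag{C.4}$$

Each of $\alpha_k,\omega_k,t_k,z_k$ changes by a factor $1+O(\alpha_k)$ per round. Each therefore changes by a factor $1+o(1)$ over $O(1/\omega_k)$ rounds. In this appendix, constants in $O(\cdot)$ are absolute, and estimates hold for all sufficiently large $k$.

Fix a large $k_0$, independent of $y^0$, and use no delay before round $k_0-1$. From then on, choose an integer $u^k\in[3t_k/4,t_k]$ that maximizes $\eta^{k-u^k}$.

**Step 1: $|P^k|\le18$ eventually.** Consider a run of consecutive rounds with $P\ge1$, starting at $k\ge k_0$. In round $l$ of the run, $\eta$ increases by at least $\omega_l$ until it reaches $1$, where it stays.

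After at most $4/\omega_k$ rounds of the run, the delayed copies also equal $1$, so $h=1$. From then on, $P$ decreases by at least $\omega_l/2$ per round, so the run ends. Before that, $P$ increases by at most $4\omega_k$ per round. Thus $P\le18$ on every run entered from below $1$. Runs with $P\le-1$ are treated in the same way.

**Step 2: the oscillation persists.** Define

$$E_k=(P^k)^2+(\eta^k)^2-\frac{z_k}4P^k\eta^k.$$

Since $e^{k_0}$ differs from $y^0\prod_{l<k_0}(1-\alpha_l)$ by a bounded amount, we can choose $y^0$ so that $E_{k_0}\ge1/4$. We show that $E_k\ge1/4$ for all $k\ge k_0$.

By (C.3), the pair $(P,\eta)$ moves by $O(\omega_k)(1+|P^k|)$ in one round. So $E_k>1/2$ implies $E_{k+1}\ge1/4$.

Now suppose $1/4\le E_k\le1/2$, and omit the index $k$. Then $1/5\le P^2+\eta^2\le3/5$. For $k-t-2\le l\le k+1$, iterating (C.3) away from round $k$ gives $P^l=P+O(z)$. The bound $|\delta^l|\le\omega_l|P^l|$ then gives $\eta^l=\eta+O(z)$. Hence $|\eta^l|<1$, the projection is inactive, and $\delta^l=\omega P+O(z\omega)$. Summing these increments gives

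$$2D^k-D^{k-1}=-U\omega P+O(z^2),\qquad U=2u^k-u^{k-1}\in[t/2,2t].$$

By (C.3) and (C.4),

$$P^{k+1}=P-\omega\eta+\theta U\omega^2P+O(\epsilon z\omega),\qquad\eta^{k+1}=\eta+\omega P+O(\epsilon z\omega).$$

As $\theta\ge1/2$, the increment of $P^2+\eta^2$ is at least $z\omega P^2/2-O(\epsilon z\omega)$. The increment of $P\eta$ is $\omega(P^2-\eta^2)+O(z\omega)$, and that of $z$ is $O(z\alpha)$. Therefore, for small $\epsilon$,

$$E_{k+1}-E_k\ge\frac{z\omega}4(P^2+\eta^2)-O(\epsilon z\omega)>0.$$

This proves the claim. In particular, $(P^k)^2+(\eta^k)^2\ge1/5$ for all $k\ge k_0$.

**Step 3: the oscillation produces a bias.** Let $M$ be a large absolute constant. Consider a block $I$ of $N=\lceil M/\omega_k\rceil$ rounds starting at a large $k$, and write $\omega,t,z$ for the values at $k$. Within $O(1/\omega)$ rounds of $k$, Step 1 gives

$$|\delta^l|\le19\omega,\qquad D^l=O(z),\qquad P^{l+1}-P^l=-\omega\big(\eta^l+O(\epsilon)\big).\tag{C.5}$$

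Any $\lceil1/\omega\rceil+1$ consecutive rounds of $I$ contain one with $|\eta|\ge0.1$. Otherwise, Step 2 would give $|P|\ge0.4$ with constant sign throughout them, and $\eta$ would move by more than $0.2$. After such a round, $|\eta|\ge0.05$ for $\lfloor1/(400\omega)\rfloor$ rounds. Hence, for an absolute $c_1>0$,

$$\omega\sum_{l\in I}(\eta^l)^2\ge c_1M.$$

The delays $u=\lfloor t\rfloor$ and $u'=\lceil7t/8\rceil$ are admissible throughout $I$. Their difference $j=u-u'$ lies in $[t/16,t/8]$. By (C.5), $P^{l+j}-P^l=-j\omega(\eta^l+O(\epsilon))$. Summation by parts gives

$$\begin{aligned}
18\sum_{l\in I}|\eta^l-\eta^{l-j}|&\ge\sum_{l\in I}P^l(\eta^l-\eta^{l-j})\\
&=\sum_{l\in I}\eta^l(P^l-P^{l+j})+O(j)\ \ge\ j\big(c_1M-O(\epsilon M)-O(1)\big).
\end{aligned}$$

By the choice of the schedule,

$$D^l\ge\max\{\eta^{l-u},\eta^{l-u'}\}-\eta^l=\tfrac12|\eta^{l-u'}-\eta^{l-u}|+\tfrac12(\eta^{l-u}+\eta^{l-u'})-\eta^l.$$

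Sum over $I$. Each shift of the index costs $O(t)$. Taking $\epsilon$ small and $M$ large, we obtain an absolute $c_2>0$ with

$$\sum_{l\in I}D^l\ge c_2zN.\tag{C.6}$$

**Step 4: the bias accumulates.** Let $1-\pi=\prod_{l\in I}(1-\alpha_l)$, so that $\pi=(1+o(1))\alpha_kN=o(1)$. We have $\rho^l=o(\alpha_kz_k)$ and $\sum_I(D^l-D^{l-1})=O(z_k)$. Thus (C.2), (C.5) and (C.6) give

$$S^{k+N}\ge(1-\pi)S^k+\pi\,\frac{c_2}2\,rz_k.$$

Iterate over consecutive blocks, using that $z_k$ is nonincreasing. By round $K$, the initial value has been multiplied by $\prod_l(1-\alpha_l)$. This product is at most a constant times $\alpha_K$, as in Lemma 2, and hence is $o(z_K)$. An incomplete block multiplies $S$ by $1-o(1)$ and adds $o(z_K)$. Therefore

$$\liminf_K S^K/z_K\ge c_2r/2.$$

Finally, $\|x^K\|^2\ge(S^K)^2/(r+1)$ and $z_K^2\ge\min\{\epsilon^2,\alpha_K\beta\tau_K^2\}$. This proves the theorem. ∎

## Appendix D. Proof of Proposition 1

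**Step 1.** Without the projection, all iterates are affine in the independent noise variables. It suffices to show that the coefficient of one noise variable in $\frac1r\sum_ie_i^k$ is unbounded.

Take the variable $\xi_1^{k_0-1}$ with $k_0$ large. Denote its coefficients in the worker averages and in the master's variable by $e^k,\eta^k,\delta^k,x_0^k$. They vanish before round $k_0$, and $\eta^{k_0}=\delta^{k_0}\ne0=x_0^{k_0}$. From round $k_0$ on, they satisfy (C.1) with $\delta^k=\gamma e^k$. Put

$$R_k^2=\max_{l\le k}\big((\eta^l)^2+(\delta^l/\omega_l)^2\big).$$

Constants may now depend on $r,\beta,\tau$ and the stepsizes.

By (5), $|x_0^k|\le3rR_k$, so $\rho^k=O(\alpha_k^2R_k)$ and $\delta^{k+1}-\delta^k=O(\alpha_kR_k)$. For $k\ge k_0+\tau$, it follows that $2D^k-D^{k-1}=-\tau\delta^k+O(\alpha_kR_k)$. Thus

$$\delta^{k+1}=(1+g\alpha_k)\delta^k-\omega_k^2\eta^k+O(\alpha_k^2R_k),\qquad\eta^{k+1}=\eta^k+\delta^{k+1},\tag{D.1}$$

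where $g=\gamma(r\tau-r-1)-1\ge1>c$.

**Step 2.** Let $T_k$ be the linear map in (D.1), acting on $v=(\eta,\delta)$. Its determinant is $1+g\alpha_k$. The quadratic form

$$Q_k(v)=\det[T_kv,v]=(1+g\alpha_k)\delta^2-(\omega_k^2+g\alpha_k)\eta\delta+\omega_k^2\eta^2$$

therefore satisfies $Q_k(T_kv)=(1+g\alpha_k)Q_k(v)$. Also $Q_k(v)=(1+o(1))(\delta^2+\omega_k^2\eta^2)$, uniformly in $v$.

Put $V_k=Q_k(\eta^k,\delta^k)$, and suppose $\omega_k^2R_k^2\le2V_k$. This holds at $k=k_0+\tau$, since until then $\delta^k=(1+o(1))\delta^{k_0}$ and $\eta^k=O(|\delta^{k_0}|)$.

The remainder in (D.1) changes the form by $O(\alpha_k^{3/2})V_k$. Replacing $Q_k$ with $Q_{k+1}$ lowers it by at most $(c+o(1))\alpha_kV_k$, because $\omega_{k+1}^2\ge(1-c\alpha_k)\omega_k^2$. Hence

$$V_{k+1}\ge\big(1+(g-c-o(1))\alpha_k\big)V_k.$$

For large $k_0$, this preserves the supposition. Since $\sum_k\alpha_k=\infty$, we conclude that $V_k\to\infty$.

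**Step 3.** If $\delta^k$ were bounded, then $\omega_k|\eta^k|\to\infty$. Over the $\lceil1/\omega_k\rceil$ rounds after $k$, the variable $\eta$ would change by $O(1/\omega_k)=o(|\eta^k|)$. By (D.1), $\delta$ would then change by $(1+o(1))\omega_k|\eta^k|$ in absolute value, a contradiction. So $e^k=\delta^k/\gamma$ is unbounded. ∎

## Appendix E. Proof of Theorem 3

Suppose that $\mathbb E\|X^k\|^2\to0$. Except inside norms, all quantities below refer to the first coordinate.

Put $s_i^l=\mathrm{sgn}(e_i^l)$. Let $N^l$ count the workers for which the master's sign differs from $s_i^l$. For each of them, the master uses $+1$ and the worker uses $-1$. Let $J^l$ be the indicator that $s_i^l\ne s_i^{l-1}$ for some $i$.

Write $A_k[a]=\sum_{l=k}^{k'}\alpha_l\,\mathbb Ea^l$, where $k'$ is the first index with $\sum_{l=k}^{k'}\alpha_l\ge1$.

**Step 1.** Adding the updates of all nodes gives

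$$\mathbb E\sum_{i=0}^r(x_i^{l+1}-x_i^l)=\alpha_l\big(2\lambda\,\mathbb EN^l+o(1)\big).$$

Summing from $k$ to $k'$ shows that $A_k[N]\to0$.

**Step 2.** Set $p_i^l=\lambda s_i^l-\eta_i^*$ for $i\in\mathcal R$, and $p_0^l=-\sum_{i\in\mathcal R}p_i^l$. Then $x_i^{l+1}-x_i^l$ equals $-\alpha_l\big(p_i^l+O(\|X^l\|+N^l)\big)$ plus noise with conditional mean zero. For $\Psi^l=\sum_{i\in\mathcal R}p_i^le_i^l$, we have

$$\Psi^{l+1}-\Psi^l=\sum_{i=0}^rp_i^l(x_i^{l+1}-x_i^l)+\lambda\sum_{i\in\mathcal R}(s_i^{l+1}-s_i^l)e_i^{l+1}.$$

At a sign change, $|e_i^{l+1}|\le|e_i^{l+1}-e_i^l|$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\mathbb E[\Psi^{l+1}-\Psi^l]\le-\alpha_lr(\lambda-\lambda_0)^2+C\alpha_l\Big(\mathbb E\|X^l\|+\mathbb EN^l+\sqrt{\mathbb EJ^{l+1}}\Big).$$

Sum from $k$ to $k'$, and use $\mathbb E\Psi^l\to0$, Step 1 and Jensen's inequality. This yields $\liminf_kA_k[J]=:p>0$.

**Step 3.** In case (a), $N^l$ counts the sign changes from $+1$ to $-1$. Each worker's changes alternate in direction, and $\alpha_l$ is nonincreasing. Hence $A_k[J]\le2A_k[N]+r\alpha_k\to0$, contradicting Step 2.

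In case (b), let $H^l$ be the indicator that $\|X^l\|\le1$ and $|e_i^l|\le R\alpha_l$ for some $i$. By Step 2, Lemma 1 and Chebyshev's inequality, $\liminf_kA_k[H]\ge p/2$ for a large constant $R$.

Condition on the history up to $x^l$ with $H^l=1$, and pick such a worker $i$. The master moves by $O(\alpha_l)$ in the next two rounds. Choose large constants $R_1,R_2,R_3$, in this order.

With probability bounded below, the worker's noise in round $l$ has first coordinate at most $-R_1$ and norm at most $R_2$. This gives $0\le x_i^{l+1}-x_0^{l+2}\le C\alpha_l$. With conditional probability bounded below, its noise in round $l+1$ then has first coordinate at least $R_3$. This gives $x_i^{l+2}<x_0^{l+2}$.

On these events, the master uses $+1$ and the worker uses $-1$ in round $l+2$. Thus $\mathbb EN^{l+2}\ge p'\,\mathbb EH^l$ for a constant $p'>0$, contradicting Step 1. ∎

## References

[1] L. Li, W. Xu, T. Chen, G. B. Giannakis, and Q. Ling, "RSA: Byzantine-Robust Stochastic Aggregation Methods for Distributed Learning from Heterogeneous Datasets," *Proceedings of AAAI*, 2019.

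[2] F. Lin, W. Li, and Q. Ling, "Stochastic Alternating Direction Method of Multipliers for Byzantine-Robust Distributed Learning," *arXiv*: 2106.06891, 2021.

[3] A. Agarwal and J. C. Duchi, "Distributed Delayed Stochastic Optimization," *Proceedings of NeurIPS*, 2011.

[4] Y. Arjevani, O. Shamir, and N. Srebro, "A Tight Convergence Analysis for Stochastic Gradient Descent with Delayed Updates," *Proceedings of ALT*, 2020.

[5] X. Zheng, T. Javidi, and B. Touri, "Convex and Non-convex Federated Learning with Stale Stochastic Gradients: Diminishing Step Size is All You Need," *arXiv*: 2603.02639, 2026.

[6] H. Ouyang, N. He, L. Tran, and A. Gray, "Stochastic Alternating Direction Method of Multipliers," *Proceedings of ICML*, 2013.

[7] R. Zhang and J. T. Kwok, "Asynchronous Distributed ADMM for Consensus Optimization," *Proceedings of ICML*, 2014.

[8] T.-H. Chang, M. Hong, W.-C. Liao, and X. Wang, "Asynchronous Distributed ADMM for Large-Scale Optimization, Part I: Algorithm and Convergence Analysis," *IEEE Transactions on Signal Processing*, vol. 64, 2016.

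[9] Z. Peng, Y. Xu, M. Yan, and W. Yin, "ARock: An Algorithmic Framework for Asynchronous Parallel Coordinate Updates," *SIAM Journal on Scientific Computing*, vol. 38, 2016.

[10] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous Distributed Optimization over Lossy Networks via Relaxed ADMM: Stability and Linear Convergence," *IEEE Transactions on Automatic Control*, vol. 66, 2021.

[11] G. Damaskinos, E. M. El Mhamdi, R. Guerraoui, R. Patra, and M. Taziki, "Asynchronous Byzantine Machine Learning (the Case of SGD)," *Proceedings of ICML*, 2018.

[12] C. Xie, S. Koyejo, and I. Gupta, "Zeno++: Robust Fully Asynchronous SGD," *Proceedings of ICML*, 2020.

[13] Y.-R. Yang and W.-J. Li, "BASGD: Buffered Asynchronous SGD for Byzantine Learning," *Proceedings of ICML*, 2021.

[14] T. Dahan and K. Y. Levy, "Weight for Robustness: A Comprehensive Approach towards Optimal Fault-Tolerant Asynchronous ML," *Proceedings of NeurIPS*, 2024.

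[15] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[16] N. Minorsky, "Self-Excited Oscillations in Dynamical Systems Possessing Retarded Actions," *Journal of Applied Mechanics*, vol. 9, 1942.

[17] C. N. Hadjicostis, N. H. Vaidya, and A. D. Domínguez-García, "Robust Distributed Average Consensus via Exchange of Running Sums," *IEEE Transactions on Automatic Control*, vol. 61, 2016.
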